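# A coupling proof that shuffled quasi-Monte Carlo points are weakly CUD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liao's method drives a Markov chain Monte Carlo sampler with $n$ quasi-Monte Carlo points taken in random order. Tribble and Owen justified it by showing that, in every dimension, the driving sequence has mean squared local discrepancy $O(n^{-1}+D_n^*)$, where $D_n^*$ is the star discrepancy of the points. This paper gives a short proof by coupling: up to the resolution of any fixed grid, the shuffled points are an IID sample with a few members replaced. The only moment needed is the variance of a binomial count. The bound improves to $O(n^{-1}+(D_n^*)^2)$ and holds after any nonrandom rearrangement of the sequence. The weakly CUD property and consistency on finite state spaces are also proved in full.

**AMS 2000 subject classifications:** Primary 65C40; secondary 11K45, 60C05.

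**Keywords and phrases:** completely uniformly distributed, coupling, discrepancy, Markov chain Monte Carlo, random permutation.

## 1. Introduction

A Markov chain Monte Carlo (MCMC) algorithm turns a stream of numbers in $[0,1]$ into a sequence of states. Its usual justification requires those numbers to be independent and uniform. Liao (1998) found empirically that a Gibbs sampler can do better with a dependent stream, made by shuffling $n$ quasi-Monte Carlo (QMC) points and reading off their coordinates.

Tribble and Owen (2008) proved that this method is valid. Their central result, Theorem 5, bounds the local discrepancy of the stream when it is cut into $d$-tuples, for every $d$. They conclude that the stream is weakly completely uniformly distributed (WCUD). Consistency, their Corollary 1, then comes from a theorem of Owen and Tribble (2005). Later accounts, including Chen et al. (2011) and Du and He (2025), refer to that analysis, and we know of no different proof.

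The proof of Theorem 5 works directly with the dependence that shuffling creates. Each $d$-tuple is split into pieces coming from different QMC points. The chance that it falls in a box is a product of conditional probabilities for sampling without replacement, and that product is bounded above and below. The analysis is repeated for pairs of well separated tuples, and the results go into an expansion of the second moment.

We avoid all of these calculations. Take $n$ IID uniform points, pair them with the QMC points so that most partners share a cell of a grid, and shuffle the pairs. The first members of the pairs give Liao's stream, and the second members give an IID stream. The grid can distinguish the two streams in only a few places, so their box counts nearly agree. It does not matter how the tuples line up with the original points.

The paper is arranged as follows. Section 2 fixes notation. In Section 3, Lemma 1 constructs the coupling and Theorem 1 deduces a sharper form of Tribble and Owen's Theorem 5. That section is the whole proof of the main result. Section 4 derives the WCUD property and consistency, without appeal to earlier results on WCUD sequences, and extends both to rearranged streams. Section 5 compares the conclusions with the earlier ones.

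Couplings between permuted and independent samples have been used in other settings. Hájek (1961) used one to study linear rank statistics. The closest to ours is in Chung and Romano (2013, Section 5.3), who analyze permutation tests by making a reordered pooled sample agree with an IID sample in most positions. Matching followed by symmetrization also appears in the work of Hauray and Mischler (2014) on Kac's chaos. Lemma 1 adapts this idea to the cells of a grid. Our contribution is to show that it replaces the analysis of dependence in Liao's method.

## 2. Background

The QMC points have dimension $s$, one step of the chain uses $m$ numbers, and uniformity is tested in dimension $d$. These integers are fixed as $n\to\infty$, and no relation among them is assumed. For a random variable $Y$ we write $\|Y\|=(EY^2)^{1/2}$.

### 2.1. Markov chain Monte Carlo

Let $\pi$ be a distribution on a finite set $\Omega$. From a starting state $\omega^{(0)}$ and a driving sequence $u_1,u_2,\ldots$, a sampler computes
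$$\omega^{(i)}=\phi(\omega^{(i-1)};u_{m(i-1)+1},\ldots,u_{mi}),\qquad \hat\pi_L(\omega)=\frac1L\sum_{i=1}^L 1_{\omega^{(i)}=\omega}.$$
It is *weakly consistent* if $\hat\pi_L(\omega)\to\pi(\omega)$ in probability for all $\omega,\omega^{(0)}\in\Omega$. It is *regular* if every set $\{x\in[0,1]^m\mid\phi(\omega;x)=\omega'\}$ is Jordan measurable.

Metropolis-Hastings samplers with regular proposals, in the sense of Tribble and Owen (2008), are regular. For $\omega'\ne\omega$ the set above is the product of a Jordan measurable proposal set and an acceptance interval. For $\omega'=\omega$ it is the complement of the union of those products.

### 2.2. Quasi-Monte Carlo

For $z\in[0,1]^d$, the anchored box $[0,z]$ is $\prod_{j=1}^d[0,z_j]$. Points $p^{(1)},\ldots,p^{(q)}\in[0,1]^d$ have *local discrepancy*
$$\delta(z)=\Bigl|\frac1q\sum_{i=1}^q 1_{p^{(i)}\in[0,z]}-\mathrm{Vol}([0,z])\Bigr|$$
and *star discrepancy* $\sup_z\delta(z)$.

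A finite set $T\subset[0,1]$ cuts $[0,1]$ into at most $|T|+1$ intervals of the form $[0,b]$ or $(a,b]$. Two numbers $u,u'$ share an interval exactly when $1_{u\le t}=1_{u'\le t}$ for all $t\in T$. We call a Cartesian product of these intervals a *$T$-cell*. Multiplying out $1_{(a,b]}=1_{[0,b]}-1_{[0,a]}$ shows that a $T$-cell $C\subseteq[0,1]^s$ satisfies
$$1_C=\sum_{\ell}\pm1_{[0,b^{(\ell)}]},\qquad\text{with at most $2^s$ terms.}\tag{1}$$

### 2.3. Liao's sequence and the WCUD property

Let $a^{(1)},\ldots,a^{(n)}\in[0,1]^s$ have star discrepancy at most $D_n^*$. The points may be chosen afresh for each $n$, and $n$ may tend to infinity through any infinite set of integers. Put $x^{(i)}=a^{(\tau(i))}$, where $\tau$ is a uniform random permutation of $1,\ldots,n$. *Liao's sequence* $u_1,\ldots,u_N$, with $N=ns$, lists the coordinates of $x^{(1)}$, then those of $x^{(2)}$, and so on.

These sequences form a *WCUD* triangular array if, for every $d\ge1$, the star discrepancy of the $N-d+1$ overlapping tuples $(u_i,\ldots,u_{i+d-1})$ tends to zero in probability.

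## 3. Discrepancy of Liao's proposal

We begin by placing an IID sample beside the shuffled points.

**Lemma 1.** *Let $T\subset[0,1]$ be finite. The shuffled points $x^{(1)},\ldots,x^{(n)}$ can be constructed jointly with IID $U[0,1]^s$ points $y^{(1)},\ldots,y^{(n)}$ so that the number $M$ of indices $i$ for which $x^{(i)}$ and $y^{(i)}$ lie in different $T$-cells satisfies*
$$\|M/n\|\le(|T|+1)^s\,\bigl(2^sD_n^*+n^{-1/2}\bigr).\tag{2}$$

*Proof.* Draw $w=(w^{(1)},\ldots,w^{(n)})$ IID from $U[0,1]^s$. Suppose that cell $C$ holds $A_C$ of the $a$'s and $W_C$ of the $w$'s. Within each cell, pair $a$'s with $w$'s until one kind runs out, and then pair off all the leftovers. To be definite, always take the lowest available indices first. The number $M$ of pairs whose members lie in different cells obeys
$$M\le\sum_C|A_C-W_C|\le\sum_C\Bigl(|A_C-n\mathrm{Vol}(C)|+|W_C-n\mathrm{Vol}(C)|\Bigr).\tag{3}$$
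The first term in each summand is at most $2^snD_n^*$ by (1). The second has norm at most $\sqrt n$, because $W_C$ is binomial. There are at most $(|T|+1)^s$ cells, so (2) holds.

Now shuffle the pairs, which leaves $M$ unchanged. That is, let $w^{(\sigma(i))}$ be the partner of $a^{(i)}$, draw $\tau$ independently of $w$, and set
$$x^{(i)}=a^{(\tau(i))},\qquad y^{(i)}=w^{(\sigma(\tau(i)))}.$$
Given $w$, the permutation $\sigma$ is fixed and so $\sigma\circ\tau$ is uniform. Hence $\sigma\circ\tau$ is independent of $w$. An IID sample reordered by an independent permutation is still IID. □

The next theorem contains all three conclusions of Theorem 5 of Tribble and Owen (2008). In the first two, their $D_n^*$ is replaced by its square.

**Theorem 1.** *Let $d\ge1$ and $\tilde n=\lfloor ns/d\rfloor\ge1$. Let $\delta$ be the local discrepancy of the nonoverlapping tuples*
$$z^{(i)}=(u_{d(i-1)+1},\ldots,u_{di}),\qquad i=1,\ldots,\tilde n,$$
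*from Liao's sequence. Then for every $z\in[0,1]^d$,*
$$\|\delta(z)\|\le\tilde n^{-1/2}+2d(d+1)^s\bigl(2^sD_n^*+n^{-1/2}\bigr).\tag{4}$$
*In particular, for every $\epsilon>0$ and uniformly in $z$,*
$$E(\delta(z)^2)=O\bigl(n^{-1}+(D_n^*)^2\bigr),\qquad \Pr(\delta(z)\ge\epsilon)=O\bigl(n^{-1}+(D_n^*)^2\bigr).\tag{5}$$
*If $d=1$, then $\delta(z)\le D_n^*$ for every outcome of the shuffle.*

*Proof.* Apply Lemma 1 with $T=\{z_1,\ldots,z_d\}$. List the coordinates of the $y^{(i)}$ as $u_1',\ldots,u_N'$, and let $\delta'$ be the local discrepancy of the nonoverlapping $d$-tuples of this IID sequence. The number of those tuples in $[0,z]$ is binomial, so $\|\delta'(z)\|\le\tilde n^{-1/2}$.

For all but at most $sM$ positions $j$, we have $1_{u_j\le t}=1_{u_j'\le t}$ for every $t\in T$. Each position belongs to at most one tuple. The numbers of tuples that the two sequences place in $[0,z]$ therefore differ by at most $sM$. Since $\tilde n\ge ns/(2d)$,
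$$\delta(z)\le\delta'(z)+sM/\tilde n\le\delta'(z)+2dM/n.\tag{6}$$
Taking norms gives (4). Squaring and applying Markov's inequality gives (5).

When $d=1$, the fraction of the $u_j$ in $[0,z]$ is the average over $k=1,\ldots,s$ of the fraction of points $a^{(i)}$ with $a_k^{(i)}\le z$. Each of these conditions defines an anchored box of volume $z$, so each fraction is within $D_n^*$ of $z$. □

## 4. Consistency of Liao's proposal

The same comparison applies to overlapping tuples, so no general result relating the two kinds of tuples is required. To pass from single boxes to the supremum we use the standard grid bracketing, as Tribble and Owen (2008) do in their Lemma 1.

**Corollary 1.** *If $D_n^*\to0$, then Liao's sequences are WCUD.*

*Proof.* Fix $d,k\ge1$ and apply Lemma 1 with $T=\{0,1/k,\ldots,1\}$. Let $\Delta$ and $\Delta'$ be the local discrepancies of the overlapping $d$-tuples of $u$ and of the coupled IID sequence $u'$. A position now belongs to at most $d$ tuples, so for $z\in T^d$,
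$$\Delta(z)\le\Delta'(z)+\frac{dsM}{N-d+1}.$$
The last term tends to zero in probability by (2). So does $\Delta'(z)$, by the law of large numbers, because the tuples of $u'$ that start in a given residue class modulo $d$ are IID uniform.

Every anchored box lies between two boxes with corners in $T^d$ whose volumes are within $d/k$ of its own. Thus
$$\sup_z\Delta(z)\le d/k+\max_{z\in T^d}\Delta(z).$$
The maximum tends to zero in probability, and $k$ is arbitrary. □

Consistency follows directly from Theorem 1. The device of examining short stretches of the run from every possible starting state is taken from Owen and Tribble (2005), who build on Chentsov (1967).

**Corollary 2.** *Suppose that a regular sampler is weakly consistent under IID $U[0,1]$ inputs. If $D_n^*\to0$, then it is weakly consistent when run for $L=\lfloor ns/m\rfloor$ steps on Liao's sequence.*

*Proof.* Fix $\omega\in\Omega$ and $\epsilon>0$. For $x\in[0,1]^{rm}$, let $g_r(x)$ be the maximum over starting states of $|\hat\pi_r(\omega)-\pi(\omega)|$ when $x$ drives $r$ steps. There are finitely many starting states and $0\le g_r\le1$, so IID consistency gives $\int g_r\to0$. Fix $r$ with $\int g_r<\epsilon$.

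The inputs that produce a given path of $r$ steps form a product of Jordan measurable sets. There are finitely many paths, so $g_r$ is Riemann integrable. Hence there are a finite set $T$ and a function $h\ge g_r$, constant on $T$-cells, with $\int h<\epsilon$. By the expansion (1) in dimension $rm$, this $h$ is a finite linear combination of indicators of anchored boxes.

Take $d=rm$ in Theorem 1. The run consists of $\tilde n=\lfloor L/r\rfloor$ stretches of $r$ steps, driven by $z^{(1)},\ldots,z^{(\tilde n)}$, followed by fewer than $r$ further steps. Whatever states the stretches start from,
$$|\hat\pi_L(\omega)-\pi(\omega)|\le\frac1{\tilde n}\sum_{i=1}^{\tilde n}h(z^{(i)})+\frac rL.\tag{7}$$
By Theorem 1 the right side converges in probability to $\int h<\epsilon$. □

One may wish to route the coordinates of a QMC point to particular updates of the sampler. For this purpose Tribble and Owen (2008, Theorem 6) allow a fixed permutation to act within consecutive blocks of a fixed length. The coupling shows that no such restriction is needed.

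**Theorem 2.** *For each $n$ let $\rho_n$ be any nonrandom permutation of $1,\ldots,N$. Theorem 1 and Corollaries 1 and 2 hold, with the same constants, for the sequence $u_{\rho_n(1)},\ldots,u_{\rho_n(N)}$.*

*Proof.* Apply $\rho_n$ to $u'$ as well. Then $u'$ is still IID uniform, and $T$ still distinguishes the two sequences in at most $sM$ positions. These are the only facts about the two sequences used for (4), (5) and Corollary 1. The claim for $d=1$ does not depend on the order, and Corollary 2 uses only Theorem 1. □

**Remark 1.** The convergence in Corollary 2 is in fact almost sure. By Hoeffding (1963), a binomial proportion from $q$ trials differs from its mean by more than $\eta$ with probability at most $2e^{-2q\eta^2}$. With $K=(d+1)^s$, inequalities (3) and (6) then give
$$\Pr\bigl(\delta(z)>\eta+2dK(2^sD_n^*+\eta)\bigr)\le2e^{-2\tilde n\eta^2}+2Ke^{-2n\eta^2}.$$
The right side is summable in $n$ for every $\eta>0$. If $D_n^*\to0$, the Borel-Cantelli lemma shows that $\delta(z)\to0$ almost surely, for any joint distribution of the shuffles at different $n$. The right side of (7) then converges almost surely to $\int h<\epsilon$, and we let $\epsilon\to0$ along a sequence.

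## 5. Discussion

Liao's sequence is valid for MCMC because, on any fixed grid, it agrees with an IID sequence outside a fraction of positions whose root mean square is $O(n^{-1/2}+D_n^*)$. Besides shortening the proof, this comparison gives the squared discrepancy in (5), arbitrary rearrangements, and almost sure convergence.

The constant in (4) is crude and grows exponentially with $s$. Theorem 5 of Tribble and Owen (2008) states no constants, but those in its proof grow exponentially with $d/s$ instead, and so are smaller when $s$ is large and $d$ is moderate.

The comparison with IID sampling does not explain the variance reductions observed in practice. Those occur on the scale $n^{-1/2}$, where the mismatched pairs can no longer be ignored.
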